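\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hM}{\hat{M}}
\newcommand{\hn}{\hat{n}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hV}{\hat{V}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hR}{\hat{R}}
\newcommand{\hS}{\hat{S}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\odr}{\mathcal{O}_{\mathscr{D}_{R}}}
\newcommand{\odns}{\mathcal{O}_{\mathscr{D}_{NS}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fL}{\mathfrak{L}}
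\newcommand{\so}{\mathfrak{so}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\St}{\mathrm{St}}

\begin{document}

\title{Orbits and Controllability for Rolling Manifolds of Different Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(M,g)$ and $(\hM,\hg)$ be connected complete Riemannian manifolds of dimensions $n\neq\hn$. We consider the system $\Sigma_R$ describing the rolling of $M$ on $\hM$ without spinning or slipping, and the system $\Sigma_{NS}$ in which slipping is allowed. For $n>\hn$ we prove that, on the universal coverings, every orbit of $\Sigma_R$ is the product of a no-spinning orbit and of a rolling orbit of two de Rham factors of equal dimension. It follows that, for $n>\hn$, $\Sigma_R$ is completely controllable if and only if $\Sigma_{NS}$ is, and we list the pairs of holonomy groups for which this happens. For $n<\hn$ the equivalence fails. We prove instead that, for $\hg$ in an open and dense set of complete metrics on $\hM$, the system $\Sigma_R$ is completely controllable for all complete $(M,g)$ with $2\le n<\hn$. We also construct rolling orbits of dimension six for $(n,\hn)=(2,3)$.
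\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we study the rolling of a connected complete Riemannian manifold $(M,g)$ of dimension $n$ on another one, $(\hM,\hg)$, of dimension $\hn\neq n$, in the model of Mortada, Kokkonen and Chitour \cite{MKC}. A state consists of two contact points and a partial isometry $A:T_xM\to T_{\hx}\hM$ of maximal rank. Two control systems live on the space $Q$ of states. In $\Sigma_{NS}$ the contact points move freely and $A$ is transported in parallel. In $\Sigma_R$ one also requires $A$ to map the velocity of $x$ to that of $\hx$. The problem is to describe the orbits, and in particular to decide when there is only one, i.e., when the system is completely controllable.

The orbits of $\Sigma_{NS}$ are given by the holonomy groups of the two manifolds \cite{CK,MKC}. Those of $\Sigma_R$ have mostly been studied for $n=\hn$. We refer to \cite{AS,BH} for surfaces, to \cite{CK} for dimension three, to \cite{GGMS,Grong} for the intrinsic formulation and curvature conditions in higher dimensions, and to \cite{CGKM,CKspace} for rolling on a space form. For instance, rolling on $\R^n$ is completely controllable exactly when $M$ has holonomy $SO(n)$ \cite{CKspace}.

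Less is known for $n\ne\hn$. When $(n,\hn)=(3,2)$, Theorem 4.15 of \cite{MKC} gives a local necessary condition for an orbit not to be open: near the points lying under an open dense part of the orbit, $M$ is a warped product with an affine warping function. Its proof relies on the three-dimensional classification of \cite{CK}. When $n<\hn$, a complete totally geodesic submanifold of $\hM$ of dimension $m$, with $n\le m<\hn$, prevents controllability \cite[Proposition 5.11]{MKC}. For $(n,\hn)=(2,3)$, Mortada, Chitour, Kokkonen and Wehbe \cite{MCKW} proved that a non-open orbit has dimension $2$, $5$, $6$ or $7$, and asked whether $6$ occurs.

In the present paper, we first solve the controllability problem for all $n>\hn$. Theorem \ref{t:orbits} splits each orbit of $\Sigma_R$, on the universal coverings, into a no-spinning orbit and a rolling orbit of two de Rham factors of the same dimension. The second factor is absent if the restricted holonomy group of $M$ is irreducible. In that case, whatever $\hM$ is, \emph{every state which can be reached with slipping can be reached without slipping}. We deduce in Theorem \ref{t:control} that, for $n>\hn$, the system $\Sigma_R$ is completely controllable if and only if $\Sigma_{NS}$ is, and we list the corresponding holonomy groups. In particular, a complete manifold with holonomy $SO(n)$ rolls controllably on every complete manifold of smaller dimension. For $(n,\hn)=(3,2)$, controllability fails if and only if the universal covering of $M$ splits off a line, and we find the dimension of every orbit (Corollary \ref{c:32}).

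For $n<\hn$ there is no criterion in terms of holonomy, as the round sphere $\hM=S^{\hn}$ shows \cite[Corollary 5.12]{MKC}, and we do not obtain a necessary and sufficient condition. We prove in Theorem \ref{t:generic} that there is an open and dense set of complete metrics on $\hM$ on which \emph{all} complete manifolds of dimension $2\le n<\hn$ roll controllably. A necessary condition for this, the generic absence of totally geodesic submanifolds, is due to Murphy and Wilhelm \cite{MW}, Lytchak and Petrunin \cite{LP}, and El-Hasan and Wilhelm \cite{EW}. Finally, Proposition \ref{p:six} shows that totally geodesic submanifolds are not the only obstruction, and answers the above question of \cite{MCKW} positively.

Several ideas come from elsewhere. The first step in the proof of Theorem \ref{t:normal} is modelled on the commutator argument showing that a subdirect product of groups which surjects onto pairs of factors contains a term of the lower central series, cf.\ \cite{BHMS}. Lemma \ref{l:closed} is a variant of the classical theorem on the affine holonomy of complete manifolds \cite[Chapter IV, \S7]{KN}, which also underlies the Euclidean case of \cite{CKspace}. Counting conditions on the derivatives of the curvature along a geodesic is the method of \cite{LP}. The group theory in the Appendix is classical, cf.\ \cite{Onishchik}.

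\section{Notations}

Manifolds are smooth and without boundary. The Riemannian manifolds $M$ and $\hM$ are connected and complete, and need not be oriented. Objects attached to $\hM$ carry a hat. We write $p_E$ for the orthogonal projection onto a subspace $E$ of a Euclidean space.

We use the Orbit Theorem in the following form \cite{AS}. Let $G$ be the group generated by the flows of a family $\mathcal X$ of complete vector fields. Its orbits are connected immersed submanifolds, whose tangent spaces are spanned by the fields $\phi_*X$ with $\phi\in G$ and $X\in\mathcal X$. If $\mathcal X$ is a finite dimensional vector space, these orbits are also the reachable sets for integrable controls with values in $\mathcal X$.

Let $F(M)$ be the bundle of orthonormal frames $u:\R^n\to T_xM$, and let $r_h(u)=uh$ for $h\in O(n)$. Tensor fields on $M$, such as the curvature $R$, are regarded as equivariant functions on $F(M)$. For $v\in\R^n$, let $B_v$ be the horizontal vector field whose value at $u$ projects to $uv$. It is complete. For $\Omega\in\so(n)$, let $V_\Omega$ be the fundamental vertical field. When $v$ and $\Omega$ are functions on $F(M)$, these notations are understood pointwise. For constant $v,w,\Omega$ one has \cite{KN}
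\begin{equation}\label{e:structure}
[B_v,B_w]=-V_{R(v,w)},\qquad [V_\Omega,B_v]=B_{\Omega v},\qquad (r_h)_*B_v=B_{h^{-1}v}.
\end{equation}

Given a frame $u_0$, the orbit $P$ of the fields $B_v$ through $u_0$ is the holonomy bundle. We always write $H\subset SO(n)$ for the \emph{restricted} holonomy group at $u_0$, which is compact and connected. Suppose that $M$ is simply connected. Then $P$ is a principal $H$-bundle. By de Rham's theorem, every $H$-invariant subspace $E\subset\R^n$ gives decompositions
\[
M=M_E\times M_{E^\perp},\qquad P=P_E\times P_{E^\perp},
\]
where $M_E$ is complete and simply connected, with holonomy group $H|_E$ and holonomy bundle $P_E$. The frames of $M_E$ are taken to be isometries defined on $E$, and factors reduced to a point are allowed.

\section{Rolling Motions}

\subsection{The State Space and the Control Systems}

We recall the model of \cite{MKC}.

\begin{definition}
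The state space $Q=Q(M,\hM)$ consists of the triples $q=(x,\hx;A)$, where $A:T_xM\to T_{\hx}\hM$ is linear and satisfies $A^TA=\id$ if $n\le\hn$, and $AA^T=\id$ if $n\ge\hn$. An absolutely continuous curve $(\gamma(t),\hat\gamma(t);A(t))$ in $Q$ is a trajectory of $\Sigma_{NS}$ if $A(t)$ is parallel along $(\gamma,\hat\gamma)$. It is a trajectory of $\Sigma_R$ if moreover $\dot{\hat\gamma}=A\dot\gamma$ almost everywhere. The orbits of $q$ for the two systems are denoted by $\odns(q)$ and $\odr(q)$.
\end{definition}

If $n\neq\hn$, the fibers of $Q\to M\times\hM$ are connected Stiefel manifolds. Hence $Q$ is connected, and a system is completely controllable as soon as all its orbits are open. Trajectories lift to the universal coverings of $M$ and $\hM$. The orbits in $Q$ are therefore the images of the orbits for the universal coverings, and have the same dimensions.

\subsection{The Lifts to the Frame Bundles}

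Fix a partial isometry $A:\R^n\to\R^{\hn}$ of maximal rank. Define a surjective submersion and a family of vector fields on its domain by
\[
\Psi:F(M)\times F(\hM)\to Q,\quad \Psi(u,\hu)=\hu Au^{-1},\qquad X_v=(B_v,\hB_{Av}),\quad v\in\R^n .
\]

\begin{proposition}\label{p:lift}
Let $q=\Psi(u_0,\hu_0)$, let $P,\hP$ be the holonomy bundles through $u_0,\hu_0$, and let $\cR(A)\subset P\times\hP$ be the orbit of the fields $X_v$ through $(u_0,\hu_0)$. Then
\[
\odns(q)=\Psi(P\times\hP),\qquad \odr(q)=\Psi(\cR(A)).
\]
\end{proposition}

\begin{proof}
The trajectories of $\Sigma_{NS}$ from $q$ are the curves $\hu(t)Au(t)^{-1}$, where $u(t)$ and $\hu(t)$ are horizontal and start at $u_0$ and $\hu_0$. If $\dot u=B_{v(t)}$ and $\dot{\hu}=\hB_{\hat v(t)}$, the no-slipping condition reads $\hat v=Av$.
\end{proof}

In particular, for simply connected manifolds, $\odns(q)$ is a bundle over $M\times\hM$ with fiber $\hH AH$, as in \cite[Theorem 4.1]{MKC}.

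\subsection{The Lie Brackets along a Geodesic}

\begin{proposition}\label{p:brackets}
Let $v,w\in\R^n$ and $R_j=\nabla^j_{v,\dots,v}R$. Write $(\mathrm{ad}\,B_v)^{j+1}B_w=B_{a_j}+V_{\Omega_j}$ for $j\ge0$. Then $a_0=0$ and
\begin{equation}\label{e:top}
\Omega_j=-R_j(v,w)+\cdots,\qquad a_{j+1}=(j+1)R_j(v,w)v+\cdots,
\end{equation}
where the dots stand for universal polynomials in $v,w,R_0,\dots,R_{j-1}$.
\end{proposition}

\begin{proof}
By \eqref{e:structure} we have $a_0=0$, $\Omega_0=-R(v,w)$ and
\[
a_{j+1}=B_va_j-\Omega_jv,\qquad \Omega_{j+1}=B_v\Omega_j-R(v,a_j).
\]
Since $B_vR_j=R_{j+1}$, the claim follows by induction.
\end{proof}

\section{Rolling Orbits when $n>\hn$}

For $v\in\ker A$, the flow of $X_v$ does not move the frame of $\hM$, and neither does any of its conjugates by a rolling motion. We first determine how far these conjugates move the frame of $M$, and then deduce the structure of the orbits.

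\subsection{A Transitivity Property of the Holonomy Bundle}

In this subsection $M$ is simply connected, and $G$ is the group of diffeomorphisms of $P$ generated by the flows of the fields $B_v$. It is transitive, so the fields $\phi_*B_v$, with $\phi\in G$ and $v\in\R^n$, span $TP$.

\begin{lemma}\label{l:closed}
Let $a\in\R^n$. If there is a closed $1$-form $\alpha$ on $P$ such that $\alpha(B_v)\equiv\langle a,v\rangle$ for all $v\in\R^n$, then $a$ is fixed by $H$.
\end{lemma}

\begin{proof}
A closed form which annihilates every $B_v$ is $G$-invariant by Cartan's formula. It then annihilates every $\phi_*B_v$, so it is zero. Thus $\alpha$ is determined by $a$, and we denote it by $\alpha_a$. The vectors $a$ for which it exists form a subspace $E_0$. By \eqref{e:structure}, $E_0$ is $H$-invariant and $r_h^*\alpha_a=\alpha_{ha}$. Let $E$ be the span of the vectors $ha-a$ with $h\in H$ and $a\in E_0$. It is $H$-invariant and orthogonal to all fixed vectors of $H$. We must show that $E=0$.

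Since $H$ is connected, $r_h$ is homotopic to the identity, so $\alpha_a$ is exact for $a\in E$. Let $f_a$ be its primitive with zero mean on the compact fiber $u_0H$. Then $f_a$ is linear in $a$, and $f_a\circ r_h=f_{ha}$. The map $f:P\to E$ defined by $\langle f,a\rangle=f_a$ therefore satisfies
\[
f(uh)=h^{-1}f(u),\qquad B_vf=p_Ev .
\]
It defines a vector field on $M$ which restricts to a vector field $Z$ on the factor $M_E$ with $\nabla Z=\id$.

Along an integral curve of $Z$, the norm of $Z$ is proportional to $e^t$. Hence the flow $\psi_t$ of $Z$ is complete, and $\psi_t^*g=e^{2t}g$. In particular $\psi_{-1}$ is a contraction of the complete manifold $M_E$, so $\psi_{-j}(y)$ converges as $j\to\infty$ for each $y$. As $|R|(\psi_{-j}(y))=e^{2j}|R|(y)$, the manifold $M_E$ is flat. Thus $H$ acts trivially on $E$, and $E=0$.
\end{proof}

\begin{theorem}\label{t:normal}
Let $M$ be complete and simply connected, and let $K\subset\R^n$ be a subspace such that $HK$ spans $\R^n$. Then the smallest normal subgroup $G_K$ of $G$ containing the flows of the fields $B_v$, $v\in K$, is transitive on $P$.
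\end{theorem}

\begin{proof}
Let $\fL$ be the real Lie algebra generated by the fields $\phi_*B_v$ with $\phi\in G$ and $v\in\R^n$. Set $\fL^1=\fL$ and $\fL^{j+1}=[\fL,\fL^j]$. A distribution $\mathscr E$ spanned by a $G$-invariant family of vector fields has constant rank, because $G$ is transitive. It is preserved by the flows of the generators of $\fL$, which lie in $G$. By the Jacobi identity, its space of sections satisfies
\begin{equation}\label{e:ideal}
[\fL,\Gamma(\mathscr E)]\subset\Gamma(\mathscr E).
\end{equation}
For $h\in H$, let $\Delta_h$ be the distribution spanned by the fields $\phi_*B_v$ with $\phi\in G$ and $v\in hK$, and put $\Delta=\Delta_{\id}$. Since $r_h$ normalizes $G$, we have $\Delta_h=(r_{h^{-1}})_*\Delta$. So, for fixed $u$, the space $\Delta_h|_u$ has constant dimension and depends continuously on $h$. It suffices to prove $\Delta=TP$, for then the orbits of $G_K$ are open in the connected manifold $P$.

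\medskip
\emph{Step 1: $\fL^d\subset\Gamma(\Delta)$, where $d=\dim P$.}
Fix $u\in P$ and $l\ge d$, and set $W=\bigcap_{h\in H}\Delta_h|_u$. There are $h_1,\dots,h_l\in H$, not necessarily distinct, with
\begin{equation}\label{e:inter}
\Delta_{h_1}|_u\cap\dots\cap\Delta_{h_l}|_u=W .
\end{equation}
The left side always contains $W$, and its dimension is upper semicontinuous in $(h_1,\dots,h_l)$. Hence \eqref{e:inter} holds on a product $U_1\times\dots\times U_l$ of nonempty open subsets of $H$.

Given $\phi_1,\dots,\phi_l\in G$, consider the multilinear map
\[
\mu(v_1,\dots,v_l)=[\phi_{1*}B_{v_1},[\phi_{2*}B_{v_2},\dots,[\phi_{l-1*}B_{v_{l-1}},\phi_{l*}B_{v_l}]\dots]]\big|_u .
\]
Suppose that $v_i\in h_iK$ with $h_i\in U_i$ for all $i$. By \eqref{e:ideal}, the bracket is a section of each $\Delta_{h_i}$, so $\mu(v_1,\dots,v_l)\in W$. Now $U_iK$ spans $\R^n$. Indeed, if $a\perp U_iK$ and $v\in K$, the analytic function $h\mapsto\langle a,hv\rangle$ on the connected group $H$ vanishes on $U_i$, hence everywhere, and so $a=0$. By multilinearity, $\mu$ takes all its values in $W\subset\Delta|_u$. Brackets of this form with $l\geq d$ span $\fL^d$, which proves the claim.

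\medskip
\emph{Step 2: let $\Delta'$ be spanned by $\Delta$ and $\fL^2$. If $\Delta'=TP$, then $\Delta=TP$.}
Fix $u$ and put $\mathfrak s=\{X\in\fL\mid X|_u\in\Delta|_u\}$. Each element of $\mathfrak s$ is the sum of an element of $\fL$ vanishing at $u$ and an element of $\fL\cap\Gamma(\Delta)$. By \eqref{e:ideal}, $\mathfrak s$ is therefore a subalgebra. If $\Delta'=TP$, then $\fL=\mathfrak s+\fL^2$. Expanding brackets of length $j$ gives $\fL^j\subset\mathfrak s+\fL^{j+1}$ for all $j$. Thus $\fL=\mathfrak s+\fL^d=\mathfrak s$ by Step 1, which means that $\Delta|_u=T_uP$.

\medskip
\emph{Step 3: $\Delta'=TP$.}
For $X\in\fL$, the derivative in $t$ of $(e^{tB_w})_*X$ is $-(e^{tB_w})_*[B_w,X]$, which belongs to $\fL^2$. Integrating and composing flows, we get
\begin{equation}\label{e:mod}
\phi_*X-X\in\Gamma(\Delta')\qquad\text{for all }\phi\in G,\ X\in\fL .
\end{equation}
Hence the map $\R^n\to T_uP/\Delta'|_u$ given by $v\mapsto B_v|_u$ is onto. Its kernel $K'$ contains $K$. It does not depend on $u$, by \eqref{e:mod} and because $G$ is transitive and preserves $\Delta'$.

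Let $a\perp K'$. There is then a smooth $1$-form $\alpha$ vanishing on $\Delta'$ with $\alpha(B_v)=\langle a,v\rangle$ for all $v$. By \eqref{e:mod}, $\alpha(X)$ is constant for each generator $X=\phi_*B_v$. For two generators $X,Y$ we obtain $d\alpha(X,Y)=-\alpha([X,Y])=0$, so $\alpha$ is closed. By Lemma \ref{l:closed}, $a$ is fixed by $H$. Being orthogonal to $K$, it is orthogonal to $HK$, so $a=0$. Thus $K'=\R^n$ and $\Delta'=TP$.
\end{proof}

\subsection{Decomposition of the Rolling Orbits}

Let $M,\hM$ be simply connected with $n\ge\hn$, and let $q=(x,\hx;A)\in Q$. We identify $T_xM$ with $\R^n$ and $T_{\hx}\hM$ with $\R^{\hn}$ by means of frames $u_0,\hu_0$.

\begin{definition}
The \emph{core} of $A$ is the largest subspace $C\subset(\ker A)^\perp$ such that $C$ is $H$-invariant and $AC$ is $\hH$-invariant.
\end{definition}

The core exists because these conditions are stable under sums. The map $A$ is the direct sum of an isometry $C\to AC$ and a surjective partial isometry $C^\perp\to(AC)^\perp$. They define states
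\[
q_C\in Q(M_C,\hM_{AC}),\qquad q'\in Q(M_{C^\perp},\hM_{(AC)^\perp}).
\]
We embed the product of these two state spaces in $Q$ by taking direct sums.

\begin{theorem}\label{t:orbits}
Let $M,\hM$ be complete and simply connected, with $n\ge\hn$. Then, for every $q\in Q$,
\[
\odr(q)=\odr(q_C)\times\odns(q').
\]
\end{theorem}

\begin{proof}
By Proposition \ref{p:lift}, it is enough to prove that, up to the order of the factors,
\begin{equation}\label{e:core}
\cR(A)=\cR(A|_C)\times P_{C^\perp}\times\hP_{(AC)^\perp}.
\end{equation}
We argue by induction on $n+\hn$, allowing $\hn=0$. If $n=\hn$, then $C=\R^n$ and there is nothing to prove. Otherwise $K=\ker A\ne0$. Let $E$ be the span of $HK$ and let $D=E^\perp\subset K^\perp$.

On $P_E\times P_D\times\hP$ we have $X_v=(B_{p_Ev},B_{p_Dv},\hB_{Av})$. The group generated by the flows of these fields acts on each factor separately, and it induces on $P_E$ the group $G$ of $M_E$. Consider its normal subgroup generated by the flows of $X_v$, $v\in K$. This subgroup acts trivially on $P_D\times\hP$. On $P_E$ it induces $G_K$, which is transitive by Theorem \ref{t:normal}. Consequently $\cR(A)=P_E\times\cR'$, where $\cR'$ is the orbit of the base point of $P_D\times\hP$ under the fields $(B_{p_Dv},\hB_{Av})$.

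Define $A_1=p_DA^T:\R^{\hn}\to D$. Its transpose $A|_D$ is isometric, so $A_1$ is a surjective partial isometry. Since $v-A^TAv\in K\subset E$, we have $p_Dv=A_1Av$. The fields defining $\cR'$ are thus the fields $(B_{A_1w},\hB_w)$ with $w\in\R^{\hn}$. In other words, $\cR'=\cR(A_1)$ describes the rolling of $\hM$ on $M_D$, to which the induction hypothesis applies.

It remains to find the core of $A_1$. We have $(\ker A_1)^\perp=AD$, and $A_1$ inverts $A:D\to AD$. Moreover, every $H$-invariant subspace of $K^\perp$ lies in $D$. Hence the core of $A_1$ is $AC$, and
\[
\cR(A_1)=\cR\big((A|_C)^{-1}\big)\times\hP_{(AC)^\perp}\times P_{D\cap C^\perp}.
\]
The first factor is $\cR(A|_C)$ with its two components exchanged, and $P_E\times P_{D\cap C^\perp}=P_{C^\perp}$. This proves \eqref{e:core}.
\end{proof}

\begin{corollary}\label{c:irr}
Let $M,\hM$ be complete, not necessarily simply connected, with $n>\hn$. If $H$ acts irreducibly on $\R^n$, then $\odr(q)=\odns(q)$ for every $q\in Q$.
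\end{corollary}

\begin{proof}
On the universal coverings, the core is a proper $H$-invariant subspace, so it is zero.
\end{proof}

\begin{remark}
Completeness cannot be omitted. A Riemannian cone $M$ without its vertex may have holonomy $SO(n)$, but it carries a field $Z$ with $\nabla Z=\id$. For $\hM=\R^{\hn}$, the function $\hx-AZ|_x$ is then constant along the trajectories of $\Sigma_R$.
\end{remark}

The next corollary replaces the local necessary condition of \cite[Theorem 4.15]{MKC} by a global equivalence.

\begin{corollary}\label{c:32}
Let $M,\hM$ be complete, with $(n,\hn)=(3,2)$. Then $\Sigma_R$ fails to be completely controllable if and only if the universal covering of $M$ is a Riemannian product $\R\times N$. In that case, lift $q$ to the universal coverings and let $\theta\in[0,\pi/2]$ be the angle between $\ker A$ and the factor $\R$.
\begin{enumerate}
\item[(i)] Suppose that $M$ is flat or $\theta=0$. Then $C=(\ker A)^\perp$. The orbit $\odr(q)$ has dimension $3$ if $A|_C$ is the differential of an isometry from $M_C$ onto the universal covering of $\hM$, and dimension $6$ otherwise.
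\item[(ii)] Suppose that $M$ is not flat and $\theta>0$. Then $\odr(q)$ has dimension $7$ if $\hM$ is not flat, $6$ if $\hM$ is flat and $\theta<\pi/2$, and $5$ if $\hM$ is flat and $\theta=\pi/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume both manifolds simply connected. If $M$ does not split, then $H=SO(3)$ and Corollary \ref{c:irr} gives $\odr(q)=\odns(q)=Q$. Since $\dim Q=8$, it remains to prove (i) and (ii).

In case (i), $(\ker A)^\perp$ is $H$-invariant, so it is the core, and $\odr(q)=\odr(q_C)\times\R$. For complete simply connected surfaces, a rolling orbit has dimension $2$ if it comes from an isometry and dimension $5$ otherwise \cite[Chapter 24]{AS}.

In case (ii), $H=SO(2)$. The core is zero unless $\theta=\pi/2$ and $\hM$ is flat. If it is zero, the orbit has dimension $5+\dim\hH AH=6+\dim\hH$, because $H$ moves $\ker A$ while $\hH$ acts freely and fixes $\ker A$. In the remaining case the core is the line tangent to $\R$. Then $\odr(q_C)$ is a curve, and $\odns(q')=Q(N,\R)$ has dimension $4$.
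\end{proof}

\section{Controllability Results}

\subsection{The Case $n>\hn$}

\begin{theorem}\label{t:control}
Let $M,\hM$ be complete, with $n>\hn\ge1$ and restricted holonomy groups $H,\hH$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $\Sigma_R$ is completely controllable.
\item[(ii)] $\Sigma_R$ has an open orbit.
\item[(iii)] $\Sigma_{NS}$ is completely controllable.
\item[(iv)] $H\times\hH$ acts transitively on $\{A:\R^n\to\R^{\hn}\mid AA^T=\id\}$.
\item[(v)] Up to conjugacy, one of the following holds:
\begin{enumerate}
\item[(a)] $H=SO(n)$;
\item[(b)] $H$ is transitive on $S^{n-1}$, and either $\hn=1$, or $\hn=n-1$ and $\hH=SO(n-1)$;
\item[(c)] $H=G_2\subset SO(7)$ and $\hn=2$, or $H=Spin(7)\subset SO(8)$ and $\hn\in\{2,3\}$;
\item[(d)] $H=G_2\subset SO(7)$ or $H=Spin(7)\subset SO(8)$, $\hn\ge5$, and $\hH$ contains the standard subgroup $SO(5)$ of $SO(\hn)$.
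\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii) and (iii). Either of these gives an open orbit of $\Sigma_{NS}$, also on the universal coverings. Some set $\hH AH$ is then open in the Stiefel manifold appearing in (iv). It is also compact, and the Stiefel manifold is connected, so (iv) holds.

Assume (iv). Then $\odns(q)=Q$ for every $q$. Moreover, $H$ is transitive on the $\hn$-planes $W=(\ker A)^\perp$ of $\R^n$. Hence $H$ is irreducible, since a nontrivial invariant subspace $E$ would give the nonconstant invariant function $W\mapsto\mathrm{tr}(p_Ep_W)$. Corollary \ref{c:irr} now yields (i).

The equivalence of (iv) and (v) is proved in the Appendix.
\end{proof}

\subsection{The Case $n<\hn$}

For $n=1$ the orbits of $\Sigma_R$ are curves, so we fix $2\le n<\hn$. We define $\Psi$ and $X_v=(B_v,\hB_v)$ by means of the inclusion $\R^n\subset\R^{\hn}$. With the notations of Proposition \ref{p:brackets}, the field $(\mathrm{ad}\,X_v)^{j+1}X_w$ has components
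\[
Y_j=(a_j,\Omega_j,\hat a_j,\hat\Omega_j)\in\mathbb E:=\R^n\oplus\so(n)\oplus\R^{\hn}\oplus\so(\hn).
\]

For $r\ge3$, let $\mathcal J_r$ be the space of $r$-jets at $0$ of Riemannian metrics on $\R^{\hn}$. Let $\mathcal K_r$ be the vector space of tuples of tensors on $\R^n$ having the types of $R,\nabla R,\dots,\nabla^{r-2}R$. A frame $u\in F(M)$ determines an element $\kappa(u)\in\mathcal K_r$. Given any $\kappa\in\mathcal K_r$, $z\in\mathcal J_r$, a $z$-orthonormal frame $\hu$ at $0$ and $v,w\in\R^n$, the universal formulas \eqref{e:top} define $Y_0,\dots,Y_{r-2}\in\mathbb E$.

\begin{definition}\label{d:Z}
For $\kappa\in\mathcal K_r$, let $\cZ_\kappa$ be the set of $z\in\mathcal J_r$ for which there exist a $z$-orthonormal frame $\hu$, orthonormal vectors $v,w\in\R^n$ and $\lambda=(p,S,\hp,\hS)\in\mathbb E$ such that
\begin{gather}
\text{either}\quad \hS v\ne0,\qquad\text{or}\quad \hS=0\ \text{ and }\ \hp\notin\R v,\label{e:adm}\\
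\langle\lambda,Y_j\rangle=0\qquad\text{for }0\le j\le r-2.\label{e:eqs}
\end{gather}
\end{definition}

Each $\cZ_\kappa$ is invariant under changes of coordinates fixing $0$.

\begin{lemma}\label{l:nonopen}
If the $\Sigma_R$-orbit $\Oh$ of $q=(x,\hx;A)$ is not open, then for every frame $u$ at $x$, the $r$-jet of $\hg$ at $\hx$ belongs to $\cZ_{\kappa(u)}$.
\end{lemma}

\begin{proof}
Choose $\hu$ with $\Psi(u,\hu)=q$. The immersed submanifold $\Psi^{-1}(\Oh)$ has positive codimension. Let $\lambda=(p,S,\hp,\hS)\ne0$ be orthogonal to its tangent space at $(u,\hu)$. The fields $X_v$ and their brackets are tangent to $\Psi^{-1}(\Oh)$, so \eqref{e:eqs} holds for all $v,w$.

Besides the $X_v$, the vector $\lambda$ is orthogonal to the fibers of $\Psi$, that is, to $(V_\Omega,\hV_\Omega)$ for $\Omega\in\so(n)$ and to $(0,\hV_\Omega)$ for $\Omega\in\so((\R^n)^\perp)$. It follows that $(\hp,\hS)\ne0$ and that $\hS\perp\so((\R^n)^\perp)$. If $\hS\ne0$, then $\hS$ does not vanish on $\R^n$. If $\hS=0$, then $\hp\neq0$. As $n\ge2$, in both cases we can choose orthonormal $v,w$ satisfying \eqref{e:adm}.
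\end{proof}

\begin{lemma}\label{l:codim}
The set $\{(\kappa,z)\mid z\in\cZ_\kappa\}$ is semialgebraic. There is a number $b$, depending only on $n$ and $\hn$, such that every $\cZ_\kappa$ has codimension at least $r-2-b$ in $\mathcal J_r$.
\end{lemma}

\begin{proof}
The $Y_j$ are rational functions of the data, so the first claim follows from the Tarski--Seidenberg theorem. (See \cite{BCR} for this and for the dimension theory of semialgebraic sets.) The parameters $(\hu,v,w,\lambda)$ lie in a vector space whose dimension $b$ does not depend on $r$. It suffices to fix them and $\kappa$, and to show that \eqref{e:eqs} defines a set of codimension at least $r-2$. Note that $\hu$ fixes the $0$-jet of the metric.

For $0\le j\le r-3$, consider the equation of index $j$ if $\hS v\ne0$, and that of index $j+1$ if $\hS=0$. By \eqref{e:top}, it involves only derivatives of the metric of order at most $j+2$, and it is affine in those of order $j+2$. We claim that its linear part in these derivatives is not zero.

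Use the linear coordinates $(t,y)\in\R v\oplus v^\perp=\R^{\hn}$ given by $\hu$, and add to the metric the term
\[
-\frac{t^j}{j!}\,\langle\Theta y,y\rangle\,dt^2,
\]
where $\Theta$ is a symmetric endomorphism of $v^\perp$. At the origin this changes only derivatives of order $j+2$. By the coordinate formula for the curvature, it adds to $\hR_j(v,w)$ the map $e\mapsto\langle\Theta w,e\rangle v-\langle v,e\rangle\Theta w$. The left side of our equation thus changes by a nonzero multiple of $\langle\hS v,\Theta w\rangle$ in the first case, and of $\langle\hp,\Theta w\rangle$ in the second. Since $\Theta w$ is an arbitrary vector of $v^\perp$ and $\hS v\in v^\perp$, the claim follows from \eqref{e:adm}.

These $r-2$ equations can therefore be solved successively, each for one derivative of order $j+2$.
\end{proof}

Lemma \ref{l:codim} alone does not treat all manifolds $M$ at once, because $\dim\mathcal K_r$ grows faster than $r$. To eliminate $\kappa$, we shall find many states in one orbit which have the same contact point on $M$. They are provided by the following form of a classical fact of dimension theory.

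\begin{lemma}\label{l:lebesgue}
Let $f:[0,1]^{\hn}\to M$ be continuous, with $\dim M=n<\hn$, and let $\ell\ge1$. Then some fiber of $f$ contains $\ell$ points at mutual distances at least $1/\ell$.
\end{lemma}

\begin{proof}
Suppose not. For each $x\in M$ and each coordinate $y_i$, the fiber $f^{-1}(x)$ then misses one of the $\ell$ hyperplanes $y_i=(k-\frac12)/\ell$, $1\le k\le\ell$. By compactness, $x$ has a neighbourhood $U_x$ whose preimage misses the same $\hn$ hyperplanes. Refine the covering $(U_x)$ to an open covering of multiplicity at most $n+1$, pull it back by $f$, and cut each member along the $\hn$ hyperplanes that it misses. After extracting a finite subcovering, we have an open covering of the cube of multiplicity at most $n+1\le\hn$, no member of which meets two opposite faces. By Lebesgue's covering theorem \cite{HW}, such a covering has multiplicity at least $\hn+1$, a contradiction.
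\end{proof}

\begin{theorem}\label{t:generic}
Let $\hM$ be a connected manifold of dimension $\hn\ge3$. In the space of complete Riemannian metrics on $\hM$, with the Whitney $C^\infty$ topology, there is an open and dense set $\mathcal G$ with the following property. For every $\hg\in\mathcal G$ and every connected complete $(M,g)$ of dimension $2\le n<\hn$, the system $\Sigma_R$ on $Q(M,\hM)$ is completely controllable.
\end{theorem}

\begin{proof}
There are finitely many values of $n$, so we may fix one. By Lemma \ref{l:codim}, we can choose $r$ such that every $\cZ_\kappa$ has codimension at least $\hn+1$. Fix $\ell>\dim\mathcal K_r$ and a closed cube $I=[0,1]^{\hn}$ inside a chart of $\hM$. The chart identifies jets at points of $I$ with elements of $\mathcal J_r$.

\medskip
\emph{Step 1: definition of $\mathcal G$.}
The semialgebraic set $\cZ^{(\ell)}=\bigcup_\kappa(\cZ_\kappa)^\ell\subset(\mathcal J_r)^\ell$ has codimension at least $\ell(\hn+1)-\dim\mathcal K_r>\ell\hn$. Let $\mathcal G$ be the set of complete metrics $\hg$ such that:
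\begin{enumerate}
\item[(1)] at no point of $\hM$ does the $r$-jet of $\hg$ lie in the closure of $\cZ_0$;
\item[(2)] if $y_1,\dots,y_\ell\in I$ have mutual Euclidean distances at least $1/\ell$, then the $\ell$-tuple of $r$-jets of $\hg$ at these points is not in the closure of $\cZ^{(\ell)}$.
\end{enumerate}
Completeness and (1) are open conditions in the Whitney topology. So is (2), since the tuples $(y_1,\dots,y_\ell)$ form a compact set. The closure of a semialgebraic set has the same dimension as the set and is a finite union of submanifolds. The two closures thus have codimensions larger than $\hn$ and $\ell\hn$ respectively. By the jet and multijet transversality theorems \cite[Chapter II, \S4]{GG}, applied to sections of $S^2T^*\hM$, conditions (1) and (2) hold on a residual set. Hence $\mathcal G$ is open and dense.

From now on, let $\hg\in\mathcal G$, let $M$ be complete of dimension $n$, and let $\Oh\subset Q(M,\hM)$ be an orbit of $\Sigma_R$.

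\medskip
\emph{Step 2: the projection $\Oh\to\hM$ has a continuous section over $I$.}
Here $\Oh$ carries the topology induced by $Q$. Let $\hat F_n$ be the bundle of orthonormal $n$-frames of $\hM$. The fields $\hB_v$, $v\in\R^n$, descend to $\hat F_n$, and $X_v$ and $\Psi$ descend to $F(M)\times\hat F_n$. By (1) and Lemma \ref{l:nonopen}, the rolling of the Euclidean space $\R^n$ on $\hM$ has only open orbits, so it is completely controllable. As $Q(\R^n,\hM)=\R^n\times\hat F_n$, the fields $\hB_v$, $v\in\R^n$, have a single orbit on $\hat F_n$.

Let $\Oh'\subset F(M)\times\hat F_n$ be an orbit of the $X_v$ with $\Psi(\Oh')=\Oh$. It projects onto $\hat F_n$, and we claim that this projection is locally trivial. Let $e\in\hat F_n$ and $d=\dim\hat F_n$. By the Orbit Theorem, there are compositions $\phi_1,\dots,\phi_d$ of flows of the $X_v$, and vectors $v_1,\dots,v_d\in\R^n$, such that the fields $\phi_{i*}X_{v_i}$ project to a basis of $T_e\hat F_n$. Put
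\[
\Phi_t=\phi_1e^{t_1X_{v_1}}\phi_1^{-1}\circ\dots\circ\phi_de^{t_dX_{v_d}}\phi_d^{-1},\qquad t\in\R^d.
\]
These maps preserve $\Oh'$ and act on each factor separately, and $t\mapsto\Phi_t(e)$ is a local diffeomorphism at $0$. So $(t,o)\mapsto\Phi_t(o)$, with $t$ small and $o$ in the fiber of $\Oh'$ over $e$, is a local trivialization.

A locally trivial bundle over a cube is trivial. We can therefore lift $I$ continuously to $\hat F_n$ and then to $\Oh'$. Composing with $\Psi$ gives the required section $\sigma$.

\medskip
\emph{Step 3: $\Oh$ is open.}
Apply Lemma \ref{l:lebesgue} to the composition of $\sigma$ with the projection $Q\to M$. We obtain states $(x,y_i;A_i)\in\Oh$, $1\le i\le\ell$, with the same $x$ and with $y_1,\dots,y_\ell$ as in (2). Fix a frame $u$ at $x$. If $\Oh$ were not open, Lemma \ref{l:nonopen} would place the jets of $\hg$ at all the $y_i$ in the same set $\cZ_{\kappa(u)}$, contradicting (2). Thus all orbits are open, and $\Sigma_R$ is completely controllable.
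\end{proof}

\subsection{Orbits of Dimension Six when $(n,\hn)=(2,3)$}

Sasakian structures are known to obstruct the controllability of rolling on a sphere of the same dimension \cite{CGKM}. The obstruction survives when the dimension of the sphere is lowered from three to two, and it produces the orbits asked for in \cite{MCKW}.

\begin{proposition}\label{p:six}
Let $M$ be the unit $2$-sphere. Let $\hM$ be a complete oriented $3$-manifold with a unit vector field $\xi$ such that $\hat\nabla_X\xi=X\times\xi$ for all $X$, and such that the sectional curvature of $\xi^\perp$ is nowhere equal to $1$. Then every orbit of $\Sigma_R$ has dimension $6$.
\end{proposition}

The hypotheses hold for the Heisenberg group with a left-invariant orthonormal frame $(X,Y,\xi)$ in which $\xi$ is central and $[X,Y]=2\xi$.

\begin{proof}
Identify $a\in\R^3$ with $a\times\cdot\in\so(3)$, and let $E_a$ be the corresponding left-invariant field on $SO(3)$. Identify $k\in SO(3)$ with the frame $(ke_2,-ke_1)$ of $S^2$ at $ke_3$. Then $B_{e_i}=-E_{e_i}$ for $i=1,2$, and $E_{e_3}$ rotates the frame. Let $\hat F$ be the bundle of oriented orthonormal frames of $\hM$. The map $\Psi:SO(3)\times\hat F\to Q$ is a circle bundle, whose fibers are tangent to $T=E_{e_3}+\hV_{e_3}$, and the rolling fields are $X_i=-E_{e_i}+\hB_{e_i}$ for $i=1,2$.

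The function $\eta=\hu^{-1}\xi\in S^2$ satisfies $\hB_a\eta=a\times\eta$ and $\hV_a\eta=-a\times\eta$. Hence the submersion $(k,\hu)\mapsto k\eta\in S^2$ is annihilated by $X_1$, $X_2$ and $T$. It descends to a first integral $Q\to S^2$ of $\Sigma_R$, so every orbit $\Oh$ has dimension at most $8-2=6$.

Differentiating the equation for $\xi$ gives $\hR(X,Y)\xi=-(X\times Y)\times\xi$. If $1+c$ is the sectional curvature of $\xi^\perp$, it follows from \eqref{e:structure} that
\[
[\hB_a,\hB_b]=\hV_{a\times b}+c\,\langle a\times b,\eta\rangle\,\hV_\eta .
\]
Setting $D_a=\hB_a+\hV_a$, we compute
\begin{gather*}
[X_1,X_2]=T+c\,\eta_3\hV_\eta,\qquad [X_i,\hV_\eta]=D_{e_i\times\eta},\\
[X_1,D_{e_1\times\eta}]\equiv2D_{e_1\times(e_1\times\eta)}\pmod{\hV_\eta}.
\end{gather*}
Where $\eta_3\ne0$, the vectors $e_1\times\eta$ and $e_2\times\eta$ span $\eta^\perp$, and $\langle e_1\times(e_1\times\eta),\eta\rangle=\eta_1^2-1\ne0$. As $c$ does not vanish, the seven independent fields $X_1$, $X_2$, $T$, $\hV_\eta$, $D_{e_1}$, $D_{e_2}$, $D_{e_3}$ are tangent to $\Psi^{-1}(\Oh)$ at such points. Finally, $X_1\eta_3=\eta_2$ and $X_2\eta_3=-\eta_1$, so $\eta_3$ does not vanish identically on $\Psi^{-1}(\Oh)$. Thus $\dim\Oh\ge6$.
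\end{proof}

\begin{remark}
In this example the operators $\hR(X,\xi)$ generate $\so(3)$, so $\Sigma_{NS}$ is completely controllable. Moreover $\hM$ has no complete totally geodesic surface, since such a surface would give an orbit of dimension at most $5$. These two conditions together are therefore not sufficient for the controllability of $\Sigma_R$ when $n<\hn$.
\end{remark}

\section{Appendix}

We prove here the equivalence of (iv) and (v) in Theorem \ref{t:control}. Let $\St_k(\R^n)$ be the Stiefel manifold of orthonormal $k$-frames. We use the following classical facts \cite{Besse,Harvey,Simons}.
\begin{enumerate}
\item[(F1)] An irreducible restricted holonomy group is transitive on the unit sphere, unless the manifold is locally symmetric of rank at least two.
\item[(F2)] The compact connected subgroups of $SO(n)$ which are transitive on $S^{n-1}$ are $SO(n)$; $U(m)$, $SU(m)$ for $n=2m$; $Sp(m)$, $Sp(m)U(1)$, $Sp(m)Sp(1)$ for $n=4m$; and $G_2$, $Spin(7)$, $Spin(9)$ for $n=7,8,16$. In $Sp(m)Sp(1)$, respectively $Spin(9)$, the stabilizer of a unit vector preserves a $3$-plane, respectively a $7$-plane, orthogonal to that vector.
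\item[(F3)] $G_2$ is transitive on $\St_2(\R^7)$ and preserves a cross product, a nonzero $3$-form and a nonzero $4$-form. $Spin(7)$ is transitive on $\St_3(\R^8)$ and preserves a triple cross product and a nonzero $4$-form. Its stabilizer of a unit vector is $G_2$.
\end{enumerate}

Put $k=\hn$. By transposition, (iv) says that $H\times\hH$ is transitive on $\St_k(\R^n)=SO(n)/SO(n-k)$.

\begin{proof}[Proof that (v) implies (iv)]
In cases (a) and (c), and in case (b) with $k=1$, the group $H$ alone is transitive. In case (b) with $k=n-1$, we have $\St_k(\R^n)/\hH=S^{n-1}$. In case (d), the space $\St_k(\R^n)/SO(5)$ is a quotient of $SO(n)/SO(5)=\St_{n-5}(\R^n)$, on which $H$ is transitive by (F3).
\end{proof}

\begin{lemma}\label{l:grass}
If a restricted holonomy group $H\ne SO(n)$ is transitive on the oriented $k$-planes of $\R^n$, with $2\le k\le n-2$, then either $H=G_2$ and $k\in\{2,5\}$, or $H=Spin(7)$ and $k\in\{2,3,5,6\}$.
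\end{lemma}

\begin{proof}
Consider an $H$-invariant algebraic curvature tensor, and let $\sigma_{ij}$ be the sectional curvatures of the coordinate planes of an orthonormal basis. The sum of the $\sigma_{ij}$ over the pairs in a set of $k$ indices depends neither on that set nor on the basis. Hence, for $a\neq b$, we have $\sum_{i\in J}(\sigma_{ai}-\sigma_{bi})=0$ for every set $J$ of $k-1$ indices other than $a,b$. Since $1\le k-1<n-2$, all the terms vanish. So the $\sigma_{ij}$ are all equal, and the tensor has constant curvature.

This excludes the locally symmetric spaces of higher rank. It also excludes the subgroups of $U(m)$ and $Sp(m)Sp(1)$ for $m\ge2$, and $Spin(9)$, which preserve the curvature tensors of the complex, quaternionic and octonionic projective spaces. As $H$ is irreducible, (F1) and (F2) leave only $G_2$ and $Spin(7)$. Finally, $H$ preserves no nonzero $k$-form, since such a form is a nonconstant function on oriented $k$-planes. We conclude by (F3).
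\end{proof}

\begin{proof}[Proof that (iv) implies (v)]
By (iv), $H$ is transitive on oriented $k$-planes, and $L\hH=SO(k)$, where $L$ is the group induced on $\R^k$ by the stabilizer of this oriented plane. Thus $\hH$ is transitive on $SO(k)/L$, and $L$ is transitive on $SO(k)/\hH$. If $H=SO(n)$ or $k=1$, we are in case (a) or (b). Assume otherwise.

Suppose first that $H$ is $G_2$ or $Spin(7)$. If $k\le4$, Lemma \ref{l:grass} gives (c). If $k=5$, then $L$ fixes the (triple) cross product of an oriented orthonormal basis of $(\R^5)^\perp$. So $\hH$ is transitive on $S^4$, and equals $SO(5)$ by (F2). If $k=6$, the (triple) cross product with an oriented orthonormal basis of $(\R^6)^\perp$ is an $L$-invariant complex structure on $\R^6$. Then $\hH$ is transitive on $SO(6)/U(3)=\mathbb{CP}^3$, and its connected lift to $Spin(6)=SU(4)$, multiplied by the scalars $U(1)$, is transitive on $S^7$. If $k=7$, then $\hH$ is transitive on $SO(7)/G_2=\mathbb{RP}^7$, and its connected lift to $Spin(7)$ is transitive on $S^7$.

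By (F2), the Lie algebra of a compact subgroup of $SO(8)$ transitive on $S^7$ contains $\mathfrak{sp}(2)\cong\so(5)$. Hence so does the Lie algebra of $\hH$ when $k=6,7$. The only nontrivial irreducible real representation of $\so(5)$ of dimension at most $7$ is the standard one, so (d) holds.

Suppose now that $H$ is neither $G_2$ nor $Spin(7)$. By Lemma \ref{l:grass}, $k=n-1$. Thus $H$ is transitive on $S^{n-1}$, and $L$ is the stabilizer of a unit vector, which is connected. We show that $\hH=SO(k)$, which gives (b).

If $H=Sp(m)Sp(1)$ with $m\ge2$, or $H=Spin(9)$, then (F2) shows that $\hH$ is transitive on the oriented $3$-planes of $\R^{4m-1}$, or on the oriented $7$-planes of $\R^{15}$. Lemma \ref{l:grass}, applied to $\hH$, gives $\hH=SO(k)$. In the remaining cases $H\subset U(n/2)$, so $L\subset U(n/2-1)$ fixes a unit vector of $\R^k$. Then $\hH$ is transitive on the even-dimensional sphere $S^{k-1}$, so it is $SO(k)$, or $G_2$ with $k=7$. In the latter case $L\subset U(3)$ would be transitive on $SO(7)/G_2$. Its Lie algebra would then contain $\so(5)$, as above, which is impossible since $\dim U(3)=9$.
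\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and Y. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{Besse} A. Besse, \emph{Einstein Manifolds}. Springer, 1987.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BHMS} M. Bridson, J. Howie, C. Miller and H. Short, \emph{On the finite presentation of subdirect products and the nature of residually free groups}. Amer. J. Math. 135 (2013), 891--933.

\bibitem{BH} R. Bryant and L. Hsu, \emph{Rigidity of integral curves of rank 2 distributions}. Invent. Math. 114 (1993), 435--461.

\bibitem{CGKM} Y. Chitour, M. Godoy Molina, P. Kokkonen and I. Markina, \emph{Rolling against a sphere: the non transitive case}. arXiv:1412.7218.

\bibitem{CK} Y. Chitour and P. Kokkonen, \emph{Rolling Manifolds: Intrinsic Formulation and Controllability}. arXiv:1011.2925.

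\bibitem{CKspace} Y. Chitour and P. Kokkonen, \emph{Rolling manifolds on space forms}. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 29 (2012), 927--954.

\bibitem{EW} H. El-Hasan and F. Wilhelm, \emph{Random 3-Manifolds Have No Totally Geodesic Submanifolds}. arXiv:2404.01581.

\bibitem{GGMS} M. Godoy Molina, E. Grong, I. Markina and F. Silva Leite, \emph{An intrinsic formulation of the problem on rolling manifolds}. J. Dyn. Control Syst. 18 (2012), 181--214.

\bibitem{GG} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}. Springer, 1973.

\bibitem{Grong} E. Grong, \emph{Controllability of rolling without twisting or slipping in higher dimensions}. arXiv:1103.5258.

\bibitem{Harvey} F. R. Harvey, \emph{Spinors and Calibrations}. Academic Press, 1990.

\bibitem{HW} W. Hurewicz and H. Wallman, \emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem{KN} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry}, Vol. I. Interscience, 1963.

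\bibitem{LP} A. Lytchak and A. Petrunin, \emph{About every convex set in any generic Riemannian manifold}. J. Reine Angew. Math. 782 (2022), 235--245.

\bibitem{MCKW} A. Mortada, Y. Chitour, P. Kokkonen and A. Wehbe, \emph{Controllability results for the rolling of 2-dimensional against 3-dimensional Riemannian manifolds}. arXiv:2002.09744.

\bibitem{MKC} A. Mortada, P. Kokkonen and Y. Chitour, \emph{Rolling Manifolds of Different Dimensions}. arXiv:1312.4885.

\bibitem{MW} T. Murphy and F. Wilhelm, \emph{Random Manifolds have no Totally Geodesic Submanifolds}. arXiv:1703.09240.

\bibitem{Onishchik} A. L. Onishchik, \emph{Lie groups transitive on Grassmann and Stiefel manifolds}. Math. USSR-Sb. 12 (1970), 405--427.

\bibitem{Simons} J. Simons, \emph{On the transitivity of holonomy systems}. Ann. of Math. 76 (1962), 213--234.

\end{thebibliography}

\end{document}
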